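# How many clean images can noisy images replace? A Scaling Law for Dataset Restoration in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Cherapanamjeri and Daskalakis priced noisy data by its effect on one estimation problem, and obtained prices that do not depend on the dimension. We determine what noisy data is worth when it must stand in for clean data in *every* problem. We work in their model: the unknown distribution has at most $k$ atoms in a ball of fixed radius in $\mathbb R^d$, clean samples carry Gaussian noise of level $1$, and noisy samples carry noise of a fixed level $\sigma>1$. Given $m$ clean and $n$ noisy samples, we ask how large a clean dataset can be simulated in total variation. Let $T=m+n$. For $3\le k\le\infty$ and $d$ at least a fixed power of $T$, the threshold for the number of clean samples gained is, up to factors $T^{o(1)}$,
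$$M+\sqrt{mM},\qquad M=\max\Big\{1,\ \frac{T}{kd},\ \sqrt{T/d}\Big\}.$$
In particular, when the parameters are polynomially related, producing $N$ clean samples takes about $dN\min(k,N)$ noisy ones. This holds however close the constant $\sigma$ is to $1$, and even if $99\%$ of the clean samples are already available. In the same model, $N^{1+o(1)}$ noisy samples match $N$ clean ones for every squared-error task. The lower bound rests on a statistic that counts the rare clean samples in a dataset and that no processing can appreciably increase.

## 1 Introduction

Diffusion models trained on a few clean images and many noisy ones can come close, in FID, to models trained entirely on clean images. Daras, Cherapanamjeri and Daskalakis (2024), henceforth DCD, demonstrated this and asked how a noisy image should be priced. For Wasserstein estimation of a $k$-component Gaussian mixture, they showed that a sample at noise level $\sigma$ counts as $\sigma^{-4}$ clean samples for finding the span of the components, and as $\sigma^{-(4k-2)}$ for resolving them.

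These prices belong to a particular loss. A dataset, however, is usually assembled before its uses are known. Its curator needs to know when the cheaper dataset can replace the expensive one for all users. By the theory of Blackwell (1953) and Le Cam (1964), this happens exactly when the cheaper dataset can be *restored*: some randomized map turns it into a dataset with nearly the law of the expensive one.

One way to restore a dataset is to learn the distribution and draw the missing samples from the fitted model. This looks wasteful. If $\sigma=1.01$, each noisy sample is already almost clean, and one expects a small surplus of them to be enough. For a single Gaussian with unknown mean this is correct, since the sample mean is sufficient. We prove that with three or more components, in polynomially large dimension, the wasteful method is optimal up to subpolynomial factors.

| What must be matched | Noisy samples per clean sample |
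|---|---|
| Minimax Wasserstein rate, fixed $k$ (DCD) | $\sigma^4$ and $\sigma^{4k-2}$ for its two terms |
| Any squared-error estimator on $N$ samples (Proposition 4.5) | at most $N^{o(1)}$ |
| The dataset of $N$ samples itself (Corollary 4.4) | $d\min(k,N)\,N^{\pm o(1)}$ |

*Table 1: Prices in the bounded mixture model with fixed $\sigma>1$. The last row assumes $k\ge3$ and $d$ a fixed power of $N$.*

Our **contributions**, all in this model, are the following.

- We prove a lower bound against every restoration procedure, with no computational restriction, for $k\ge3$ and $d\ge T^{\Omega(1)}$. This is the main result.
- We match it, up to $T^{o(1)}$, for every proportion of clean and noisy data. The resulting law is nonlinear, so no fixed price per noisy sample describes it.
- We show that the factor $d\min(k,N)$ is invisible to all squared-error tasks.

## 2 Background and Related Work

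### 2.1 Learning from noisy data

The theory of DCD builds on the moment methods of Wu and Yang (2020) and Doss et al. (2023). We use related Hermite expansions in the upper bound. Several later methods restore or refine the data and then train on the result (Lu et al., 2025; Rodríguez-Muñoz et al., 2026a,b). Liang (2025) studies denoisers that aim at the clean distribution. These works do not claim that their output is indistinguishable from a genuine dataset. We determine how much data that stronger goal requires.

### 2.2 Simulating one dataset from another

The closest work is on *sample amplification* (Axelrod et al., 2020, 2024), which enlarges an i.i.d. dataset without changing the law of its samples. Our algorithm is their learn-and-shuffle method, combined with a comparison between noise levels. We also adopt their viewpoint of a verifier who knows the distribution. Bansal et al. (2026) show that amplification is as hard as learning for parities.

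Amplification lower bounds exploit the fact that the output is larger than the input. In our problem the input can be polynomially larger than the output, and at least as good for every squared-error task, so a different obstruction is needed. Positive results on transforming one noise model into another appear in Lou et al. (2024).

Our hard instance hides non-Gaussian structure in random directions, as in Diakonikolas et al. (2017). Its analysis uses leave-a-few-out conditioning, and integration by parts against the prior as in fingerprinting arguments (Dwork et al., 2015). Proposition 4.5 adapts the tensorization idea behind the *less noisy* order of channels (Körner and Marton, 1977; Makur and Polyanskiy, 2018).

## 3 Method

**Problem Setting.** Fix $R>0$ and $\sigma>1$. Let $\mathcal P_{k,d}$ be the set of distributions with at most $k$ atoms in the centered ball of radius $R$ in $\mathbb R^d$. For $k=\infty$ we allow every distribution on the ball. Write $P_s=P*\mathcal N(0,s^2I)$. As in the two-level model of DCD, *clean* samples are drawn from $P_1$ and *noisy* samples from $P_\sigma$. We observe $m$ clean and $n$ noisy samples, all independent, and want $N\ge m$ clean ones.

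**Algorithm 1 (learn and shuffle).**

1. Make copies of $\lfloor m/2\rfloor$ clean samples and add noise to bring the copies to level $\sigma$.
2. From these copies and the noisy samples, compute the estimate $\widehat P$ of Lemma 4.7.
3. Draw $N-m$ samples from $\widehat P_1$ and shuffle them uniformly with the other $\lceil m/2\rceil$ clean samples.
4. Return the original $\lfloor m/2\rfloor$ clean samples followed by the shuffled list.

**Method Discussion.** The algorithm never denoises an individual sample. Noisy data only improves the fitted model. Clean data has a second role: it hides the synthetic samples, so that a less accurate model suffices.

## 4 Theoretical Results

### 4.1 Setting

**Definition 4.1.** The *restoration error* is the Le Cam deficiency
$$\Delta(m,n\to N)=\inf_{\mathcal A}\ \sup_{P\in\mathcal P_{k,d}}\mathrm{TV}\Big(\mathcal A\big(P_1^{\otimes m}\otimes P_\sigma^{\otimes n}\big),\ P_1^{\otimes N}\Big),$$
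where $\mathcal A$ ranges over all randomized maps.

If $\Delta$ is small, every procedure that uses $N$ clean samples can be run on the mixed dataset with nearly the same output law. Throughout,
$$T=m+n,\qquad M=\max\Big\{1,\frac{T}{kd},\sqrt{T/d}\Big\},\qquad G=M+\sqrt{mM}.$$

### 4.2 Main theoretical results and discussion

**Theorem 4.2 (Upper bound).** Fix $R,\varepsilon>0$ and $\sigma>1$. As $T\to\infty$, uniformly over $d\ge1$, $1\le k\le\infty$ and $m+n=T$,
$$N\le m+T^{-\varepsilon}G\quad\Longrightarrow\quad\Delta(m,n\to N)\to0 .$$

**Theorem 4.3 (Lower bound).** Fix $R,\varepsilon,\alpha>0$ and $\sigma>1$. As $T\to\infty$, uniformly over $d\ge T^\alpha$, $3\le k\le\infty$ and $m+n=T$,
$$N\ge m+T^{\varepsilon}G\quad\Longrightarrow\quad\Delta(m,n\to N)\to1 .$$

**Discussion.** Theorem 4.3 is proved in Appendix A. The hard distribution has a heavy atom at the origin and rare atoms in hidden directions. Its sample size is too small to learn those directions.

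Suppose a procedure outputs a vector $y$. We show that, given the data and the labels of the few inputs correlated with $y$, the projection of $y$ on a hidden direction is nearly a shifted standard Gaussian. A copy of a rare clean input has shift $\pm r$, for a constant $r$. A copy of a rare noisy input has shift only $\pm r/\sigma$. Combining two rare noisy inputs could make up the difference, but the procedure cannot tell which inputs are rare.

The verifier uses a polynomial that rewards the shifts $\pm r$ and penalizes departures from $\{0,\pm r\}$. It is flat to high order at these three points, which suppresses the errors of the Gaussian approximation. Up to sampling fluctuations, the total score is then at most the number of rare clean inputs.

**Corollary 4.4.** Fix $R,a,s>0$, $b\ge0$, $\sigma>1$ and $p\in[0,1)$. Let $d=\lceil N^a\rceil$, $k=\lceil N^b\rceil+2$, $m=\lfloor pN\rfloor$ and $n=\lceil N^s\rceil$. As $N\to\infty$, the restoration error tends to $0$ if $s>1+a+\min(b,1)$, and to $1$ if $s<1+a+\min(b,1)$.

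*Proof.* By monotonicity in $n$ we may assume $s>1$. Then $M=N^{e+o(1)}$ with $e=\max\{0,s-a-b,(s-a)/2\}$. Above the stated threshold $e>1$, so $G$ exceeds $N$ by a power of $N$. Below it $e<1$, so $G$ is smaller than $N-m$ by a power of $N$. Apply the two theorems. ∎

The next result, proved in Appendix B, shows that no squared-error task detects this cost.

**Proposition 4.5.** Fix $R>0$ and $\sigma>1$. There is an $n\le N\exp(C\log N/\log\log N)$, with $C=C(R,\sigma)$, such that the following holds for all large $N$ and all $d$. For every estimator $F$ on $N$ clean samples with values in a separable Hilbert space, there is an estimator $\widetilde F$ on $n$ noisy samples with
$$\mathbb E\|\widetilde F-t\|^2\le(1+4/N)\,\mathbb E\|F-t\|^2$$
for every $P\in\mathcal P_{\infty,d}$ and every target $t$.

### 4.3 Proof: Upper bound

Constants depend on $R$ and $\sigma$. Let $\varphi$ be the standard Gaussian density and $\|\cdot\|_q$ the norm of $L^q(\varphi)$. Write $\mathrm H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

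The density of $P_1$ relative to $\varphi$ is $\ell_P(z)=\mathbb E_{x\sim P}\,e^{\langle x,z\rangle-\|x\|^2/2}$. Let $\ell_{P,j}$ be its Hermite component of degree $j$. If $Y\sim P_\sigma$, then $Y/\sigma$ has relative density $\ell^\sigma_P=\sum_j\sigma^{-j}\ell_{P,j}$. Jensen's inequality gives
$$\|\ell_{P,j}\|_2\le R^j/\sqrt{j!},\qquad\|\ell_P^\sigma\|_2\le C,\qquad\|1/\ell_P\|_2\le C. \tag{1}$$
For the last bound, use $\ell_P(z)\ge e^{\langle\mathbb Ex,z\rangle-R^2/2}$. We also use Gaussian hypercontractivity: $\|g\|_4\le3^{j/2}\|g\|_2$ for polynomials $g$ of degree $j$.

**Lemma 4.6.** For $P,P'\in\mathcal P_{\infty,d}$ and every integer $J\ge1$,
$$\chi^2(P'_1\|P_1)\le C^J\big(\mathrm H^2(P'_\sigma,P_\sigma)+1/J!\big).$$

*Proof.* Put $g_j=\ell_{P',j}-\ell_{P,j}$ and $\mathrm H=\mathrm H(P'_\sigma,P_\sigma)$. By Cauchy–Schwarz and (1),
$$\sigma^{-j}\|g_j\|_2^2=\int g_j(\ell^\sigma_{P'}-\ell^\sigma_P)\varphi\le \mathrm H\Big(2\int g_j^2(\ell^\sigma_{P'}+\ell^\sigma_P)\varphi\Big)^{1/2}\le C\,\mathrm H\,3^{j/2}\|g_j\|_2 .$$
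So $\|g_j\|_2\le C(\sqrt3\sigma)^j\mathrm H$. Again by (1),
$$\chi^2(P_1'\|P_1)^{1/2}\le C\Big\|\sum_jg_j\Big\|_4\le C\sum_j3^{j/2}\|g_j\|_2 .$$
Use the bound just obtained for $j\le J$, and $\|g_j\|_2\le2R^j/\sqrt{j!}$ for $j>J$. ∎

**Lemma 4.7.** From at least $(T-1)/2$ samples of $P_\sigma$, with $P\in\mathcal P_{k,d}$, one can construct $\widehat P$ with $\mathbb E\,\chi^2(\widehat P_1\|P_1)\le T^{o(1)}/M$.

*Proof.* By joint convexity, $\chi^2(P'_s\|P_s)\le e^{4R^2}$ for all $s\ge1$ and $P,P'\in\mathcal P_{\infty,d}$. If $d>T$, then $M=1$ and $\widehat P=\delta_0$ works.

Otherwise put $k_0=\min(k,\lceil\sqrt{T/d}\rceil)$. Let $\mathcal C$ consist of the distributions with at most $k_0$ atoms in a minimal $1/T$-net of the ball and with weights in $T^{-2}\mathbb Z$. Then $\log|\mathcal C|\le Ck_0d\log T$. Rounding a $k_0$-atomic distribution into $\mathcal C$ costs $O(1/T)$ in $\mathrm H^2$ at noise level $\sigma$. If $k>k_0$, the empirical measure $P'$ of $k_0$ draws from $P$ satisfies
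$$\mathbb E\,\mathrm H^2(P'_\sigma,P_\sigma)\le\mathbb E\,\chi^2(P'_\sigma\|P_\sigma)\le e^{4R^2}/k_0 .$$

Given $t$ i.i.d. samples and a finite family $\mathcal C$, one can select a member whose expected squared Hellinger error is at most a constant times the best error in the family plus $(1+\log|\mathcal C|)/t$ (Birgé, 2006). This gives $\mathbb E\,\mathrm H^2(\widehat P_\sigma,P_\sigma)\le C\log T/M$. Apply Lemma 4.6 with $J=\lceil2\log T/\log\log T\rceil$. ∎

*Proof of Theorem 4.2.* Condition on the data used for learning and on $\widehat P$. Put $D=N-m$, $N'=\lceil m/2\rceil+D$ and $\chi=\chi^2(\widehat P_1\|P_1)$. We may assume $D\ge1$.

Following Axelrod et al. (2024), let $I,I'$ be independent uniform $D$-subsets of $[N']$. The $\chi^2$-divergence of the shuffled list from $P_1^{\otimes N'}$ equals
$$\mathbb E(1+\chi)^{|I\cap I'|}-1\le(1+\chi D/N')^D-1\le e^{\chi D^2/N'}-1 .$$
The first inequality is Hoeffding's comparison of sampling without and with replacement. Considering $m\le M$ and $m>M$ separately gives $D^2/N'\le8T^{-\varepsilon}M$. By Lemma 4.7, $\chi D^2/N'\to0$ in probability. Averaging the conditional total variation distance finishes the proof. ∎

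### 4.4 What is a noisy image worth?

Take $k\ge3$, $d\ge T^\alpha$ and $n\ge m\ge k^2d$. Up to $T^{o(1)}$, the number of clean samples gained is
$$\frac{n}{kd}+\sqrt{\frac{mn}{kd}} .$$
When $n\gg kdm$, a noisy sample is worth $1/(kd)$ clean samples, the reciprocal of the number of parameters. The noise level affects only the subpolynomial factor.

When $m\ll n\ll kdm$, with polynomial gaps, the gain is $\sqrt{mn/(kd)}$. This exceeds both the gain $n/(kd)$ from the noisy data alone and the gain $m/\sqrt{kd}$ from amplifying the clean data alone. The two kinds of data are therefore complements. The gain is still smaller than $m$: even doubling the clean dataset takes about $kdm$ noisy samples.

## 5 Limitations and Future Work

Our results concern mixtures whose radius is a fixed multiple of the clean noise level. They make no claim about natural images or FID, and we report no experiments. The bounds leave a factor $T^{o(1)}$, which contains all dependence on $\sigma$ and $R$. The lower bound does not cover $k=2$ or $d=T^{o(1)}$. The estimators in Lemma 4.7 and Proposition 4.5 are not claimed to be computationally efficient.

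## Appendix A. Lower Bound: Proof of Theorem 4.3

Section A.1 defines the instance and states the main proposition. Sections A.2–A.5 prove it, and Section A.6 deduces the theorem.

### A.1 The instance and the statistic

Let $r=\min(R,1)/2$. Draw $\theta_1,\dots,\theta_K$ independently from $\mathcal N(0,I_d)$, and set
$$P^\theta=(1-Kw)\,\delta_0+\frac w2\sum_{a=1}^K\big(\delta_{r\theta_a/\sqrt d}+\delta_{-r\theta_a/\sqrt d}\big).$$
After dividing each input by its noise level, the inputs are
$$Z_l=g_l+\kappa_l\sum_a\epsilon_{la}\theta_a/\sqrt d,\qquad g_l\sim\mathcal N(0,I).$$
Here $\kappa_l=r$ for clean inputs and $\kappa_l=r/\sigma$ for noisy ones. The *label* $(\epsilon_{la})_a\in\{0,\pm1\}^K$ has at most one nonzero entry. If $\epsilon_{la}\ne0$, we call input $l$ *rare, of class $a$*. Let $\Xi$ be the number of rare clean inputs.

Fix $0<\alpha\le1$ and $0<\gamma\le\alpha/4$. Until Section A.6, $T$ is a large parameter, there are at most $2T$ inputs and $1\le N\le2T$ outputs, and
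$$T^\alpha\le d\le T,\qquad 1\le K\le T,\qquad Kw\le T^{-\gamma},\qquad Tw^2/d\le T^{-2\gamma}. \tag{2}$$
Define
$$\tau=T^{-\gamma/4},\qquad j_0=\lceil16/\gamma\rceil,\qquad\zeta=\tau^{1/j_0},\qquad L=(\log T)^{2/3}.$$
Fix an even constant $J$ such that $\zeta^{J/2}\le T^{-10}$.

Constants $c,C$ depend only on $R,\sigma,\alpha,\gamma$. The letter $B$ denotes a quantity $Ce^{CL}=T^{o(1)}$, which may change from line to line. *Negligible* means $T^{-\omega(1)}$. All estimates are uniform over the restoration map, and all derivatives have bounded order.

Fix $\rho_0$ with $\max(1/\sigma,3/4)<\rho_0<1$. Put $[x]=r\,\mathrm{sign}(x)$ if $|x|>\rho_0r$, and $[x]=0$ otherwise. Let $\pi(x)=|x-[x]|^J$ and
$$f(x)=1-\big(1-(x/r)^J\big)^J-\Lambda x^J(r^2-x^2)^J .$$
This polynomial is even, with $f(0)=0$ and $f(\pm r)=1$. Its derivatives of orders $1,\dots,J-1$ vanish at $0$ and $\pm r$. Since $|x(r^2-x^2)|\ge c|x-[x]|$, a large constant $\Lambda$ ensures that
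$$f(x)\le f([x])-\pi(x)\qquad\text{for }|x|\le2r. \tag{3}$$

Let $f^\sharp$ be obtained from $f$ by replacing each $x^j$ with the monic Hermite polynomial $\mathrm{He}_j(x)$. The Hermite addition formula gives
$$f^\sharp(s+x)=\sum_{j\ge0}f^{(j)}(s)\,\mathrm{He}_j(x)/j!. \tag{4}$$

Call the outputs $y_1,\dots,y_N$ *incoherent* if they are nonzero and the directions $u_i=y_i/\|y_i\|$ satisfy $|\langle u_i,u_{i'}\rangle|\le2\tau^4$ for $i\ne i'$. The verifier's statistic is
$$S=\sum_{a=1}^K\sum_{i=1}^Nf^\sharp(\langle u_i,\theta_a\rangle).$$

**Proposition A.1.** Assume (2). Each of the following holds with probability $1-o(1)$.

1. For any given randomized map of the inputs, either the outputs are not incoherent or $S\le\Xi+B\sqrt{KN}$.
2. If the inputs are $N$ clean samples and the map is the identity, the outputs are incoherent and $S\ge\Xi-B\sqrt{KN}$.

### A.2 Inputs correlated with an output

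Let
$$\Omega=\{v\in\mathbb R^d:\ \|v\|\le2\sqrt d,\ \ |\langle Z_l,v\rangle|\le L\sqrt d\ \text{ for all }l\}.$$
By Gaussian tail bounds, outside an event of negligible probability, all $\theta_a$ lie in $\Omega$ and
$$\big|\langle Z_l,Z_{l'}\rangle/d-\mathbf 1\{l=l'\}\big|\le\tau^4\quad\text{for all }l,l'. \tag{5}$$
Let $\mathcal F$ be the $\sigma$-field generated by the inputs and outputs. Let $\mathcal E\in\mathcal F$ be the event that (5) holds and the outputs are incoherent. All statements involving the outputs below are made on $\mathcal E$.

Define
$$\rho_{li}=\langle Z_l,u_i\rangle/\sqrt d,\qquad x_{li}=\kappa_l\rho_{li},\qquad\mathcal H_i=\{l:|\rho_{li}|>\tau\}.$$
The Gram matrix of at most $4\tau^{-2}$ of the vectors $Z_l/\sqrt d$ has norm $1+O(\tau^2)$. The same holds for the $u_i$. Applying this first to subsets of $\mathcal H_i$ and of $\{i:l\in\mathcal H_i\}$ bounds their sizes. Applying it to the whole sets then gives
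$$|\mathcal H_i|\le2\tau^{-2},\qquad\sum_{l\in\mathcal H_i}\rho_{li}^2\le1+o(1),\qquad\sum_{i:\,l\in\mathcal H_i}\rho_{li}^2\le1+o(1). \tag{6}$$

Call $l$ an *anchor* of $i$ if $[x_{li}]\ne0$. Since $\rho_0>1/\sigma$, **only clean inputs can be anchors**. Since $2\rho_0^2>1$, (6) shows that each output has at most one anchor and each input anchors at most one output.

Given $\theta$, the density of $Z_l$ relative to $\varphi$ is $1+w\sum_a\psi_l(z,\theta_a)$, where
$$\psi_l(z,v)=\cosh\big(\kappa_l\langle z,v\rangle/\sqrt d\big)\,e^{-\kappa_l^2\|v\|^2/(2d)}-1 .$$
The outputs are conditionally independent of $\theta$ and the labels, given the inputs. Hence the labels are independent given $(\mathcal F,\theta)$. When all $\theta_a\in\Omega$,
$$\mathbb P(\epsilon_{la}\ne0\mid\mathcal F,\theta)=\frac{w\,(1+\psi_l(Z_l,\theta_a))}{1+w\sum_b\psi_l(Z_l,\theta_b)}\in[cw,\,Bw]. \tag{7}$$
As $|\mathcal H_i|\,Bw\le B\tau^2$, a union bound shows that, outside an event of negligible probability,
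$$\text{each }\mathcal H_i\text{ contains at most }\sqrt L\text{ inputs of each class.} \tag{8}$$

### A.3 The posterior is nearly isotropic

Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\widetilde\psi_l(z,v)=\psi_l(z,v)\ \omega\Big(\frac{\langle z,v\rangle}{L\sqrt d}\Big)\ \omega\Big(\frac{\|v\|^2}{4d}\Big).$$
This function is even in $v$, and $\widetilde\psi_l(Z_l,v)=\psi_l(Z_l,v)$ for $v\in\Omega$. For $I\subseteq[K]$ of size one or two and $v=(v_a)_{a\in I}$, define
$$W_l(v)=\log\Big(1+w\sum_{a\notin I}\widetilde\psi_l(Z_l,\theta_a)+w\sum_{a\in I}\widetilde\psi_l(Z_l,v_a)\Big).$$
The argument of the logarithm is $1+o(1)$ uniformly, because $KwB\to0$.

As a function of $\langle z,v\rangle/\sqrt d$ and $\|v\|^2/d$, the function $\widetilde\psi_l$ has derivatives bounded by $B$. It vanishes for $\|v\|^2\ge8d$. The chain rule therefore gives, for every direction $e=(e_a)_{a\in I}$ and $j\ge1$,
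$$|\partial_e^jW_l(v)|\le Bw\,d^{-j/2}\Big(\|e\|+\sum_{a\in I}|\langle Z_l,e_a\rangle|\Big)^j. \tag{9}$$

**Lemma A.2.** Outside an event of negligible probability, $\sup_v\|\nabla^2\sum_lW_l(v)\|_{\rm op}\le B\tau^4$ for every such $I$.

*Proof.* Condition on $\theta$ with all $\|\theta_a\|\le2\sqrt d$. Fix $v$ and a unit vector $e$. Write
$$\beta=1+w\sum_{a\notin I}\widetilde\psi_l(z,\theta_a),\qquad F=\sum_{a\in I}\widetilde\psi_l(z,v_a),\qquad F^*=\sum_{a\in I}\widetilde\psi_l(z,\theta_a).$$
The density of $Z_l$ equals $(\beta+wF^*)\varphi$ except where some $|\langle z,\theta_a\rangle|>L\sqrt d$. Up to a negligible error, therefore,
$$\mathbb E\,\partial_e^2W_l=\int(\beta+wF^*)\Big(\frac{w\,\partial_e^2F}{\beta+wF}-\frac{w^2(\partial_eF)^2}{(\beta+wF)^2}\Big)\varphi=w\int(\partial_e^2F)\,\varphi+O(Bw^2/d).$$
We have $\int\psi_l(z,v_a)\varphi(z)\,dz=0$ for every $v_a$. So the last integral would vanish without the cutoff in $\langle z,v_a\rangle$. That cutoff changes it negligibly, since only $\|v_a\|^2\le8d$ contributes.

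By (9), the independent variables $\partial_e^2W_l(v)$ have subexponential norm at most $Bw/d$. Bernstein's inequality shows that, with probability at least $1-2e^{-d\log^2T}$,
$$\Big|\sum_l\partial_e^2W_l(v)\Big|\le B\Big(\frac{Tw^2}{d}+w\sqrt{T/d}+w\Big)+\frac1T\le B\tau^4 .$$

It suffices to consider $\|v_a\|\le3\sqrt d$, since $W_l$ is constant in $v_a$ once $\|v_a\|^2\ge8d$. Take a union bound over $I$ and over a $T^{-3}$-net of the pairs $(v,e)$, which has size $e^{Cd\log T}$. Under (5), the sum is $T^2$-Lipschitz in $(v,e)$ by (9). The bound thus extends from the net to all pairs. ∎

### A.4 Hermite moments under the posterior

**Lemma A.3.** Let $\nu$ have density proportional to $\exp(-\|v\|^2/2+\langle h,v\rangle+U(v))$. Assume that $U$ is smooth and even, $\|\nabla^2U\|_{\rm op}\le\zeta^2\le1/4$, and $\|h\|\le1/\zeta$.

(a) Every $1$-Lipschitz $F$ satisfies $\mathrm{Var}_\nu F\le4/3$ and $\nu(|F-\mathbb E_\nu F|>t)\le2e^{-t^2/4}$. If $F$ is also odd, then $|\mathbb E_\nu F|\le2\|h\|$.

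(b) Fix $j,j'\ge1$. Let $e,e'$ be unit vectors with $|\langle e,e'\rangle|\le\zeta^2$. Suppose that $|\partial_e^q\partial_{e'}^{q'}U|\le C\zeta^{q+q'}$ everywhere for $2\le q+q'\le j+j'$. If $s$ and $s'$ are within $\zeta$ of $\langle e,h\rangle$ and $\langle e',h\rangle$ respectively, then
$$\big|\mathbb E_\nu\,\mathrm{He}_j(\langle e,v\rangle-s)\,\mathrm{He}_{j'}(\langle e',v\rangle-s')\big|\le C'\zeta^{j+j'},$$
where $C'$ depends only on $C,j,j'$.

*Proof.* The measure is $3/4$-strongly log-concave, which gives the variance and tail bounds (Bakry et al., 2014). Now replace $h$ by $\lambda h$. The mean of an odd $F$ vanishes at $\lambda=0$. Its derivative in $\lambda$ is $\mathrm{Cov}(F,\langle h,v\rangle)$, whose absolute value is at most $\frac43\|h\|$. This proves (a).

For (b), put $\delta=\langle e,h\rangle-s$ and $\delta'=\langle e',h\rangle-s'$. Translating the Gaussian factor by $te+t'e'$ gives
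$$\mathbb E_\nu\, e^{t(\langle e,v\rangle-s)-t^2/2}\,e^{t'(\langle e',v\rangle-s')-t'^2/2}=e^{t\delta+t'\delta'+tt'\langle e,e'\rangle}\ \mathbb E_\nu\, e^{U(v+te+t'e')-U(v)} .$$
Apply $\partial_t^j\partial_{t'}^{j'}$ at $0$. Differentiation under the expectation is justified by (a) and the derivative bounds. The left side becomes the required moment.

The right side becomes a bounded number of expected products of total order $j+j'$. The factors are $\delta$ and $\delta'$ (order one), $\langle e,e'\rangle$ (order two), and derivatives of $U$ (their own order). Each factor of order $q$ has $L^{j+j'}(\nu)$ norm $O(\zeta^q)$. For $\partial_eU$ and $\partial_{e'}U$ this follows from (a), since they are odd and $\zeta^2$-Lipschitz. For the other factors it is an assumption. Hölder's inequality concludes. ∎

We apply the lemma after revealing the labels of the inputs correlated with two outputs. Define
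$$s_{ai}=\sum_{l\in\mathcal H_i}\epsilon_{la}x_{li},\qquad A_{ai}=f^\sharp(\langle u_i,\theta_a\rangle)-f(s_{ai}),$$
$$V_{ai}=\sum_{l\in\mathcal H_i}|\epsilon_{la}|\,\pi(x_{li}),\qquad V=\sum_{a,i}V_{ai}.$$
The rounded shift $s^*_{ai}=\sum_{l\in\mathcal H_i}\epsilon_{la}[x_{li}]$ belongs to $\{0,\pm r\}$, because $i$ has at most one anchor. Under (8),
$$|s_{ai}|\le\sqrt L,\qquad|s_{ai}-s^*_{ai}|^J\le BV_{ai}. \tag{10}$$
Flatness of $f$ gives $|f^{(j)}(s_{ai})|\le B|s_{ai}-s^*_{ai}|^{\max(J-j,0)}$ for $j\ge1$. Treating the cases $|s_{ai}-s^*_{ai}|\ge\sqrt\zeta$ and $|s_{ai}-s^*_{ai}|<\sqrt\zeta$ separately, we obtain
$$\sum_{j\ge1}\zeta^j|f^{(j)}(s_{ai})|\le B\big(\sqrt\zeta\,V_{ai}+T^{-10}\big). \tag{11}$$

**Lemma A.4.** On $\mathcal E$, outside an event of negligible probability,
$$\mathbb E\Big[\Big(\sum_{a,i}A_{ai}\Big)^2\,\Big|\,\mathcal F\Big]\le BKN+B\zeta\,\mathbb E[V^2\mid\mathcal F].$$

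*Proof.* Fix $(a,i)$ and $(a',i')$. Put $I=\{a,a'\}$ and $\mathcal H=\mathcal H_i\cup\mathcal H_{i'}$. Let $\mathcal G$ be generated by $\mathcal F$, the $\theta_b$ for $b\notin I$, and the labels in $\mathcal H$.

Restrict to the $\mathcal G$-measurable part of $\mathcal E$ on which those $\theta_b$ lie in $\Omega$, the bound of Lemma A.2 holds for $I$, and (8) holds for $i$ and $i'$. The discarded part has negligible probability.

*Step 1: the conditional law.* For $b\in I$, let $h_b=\sum_{l\in\mathcal H}\epsilon_{lb}\kappa_lZ_l/\sqrt d$. Let
$$U(v)=\sum_{l\notin\mathcal H}W_l(v)-\sum_{b\in I}\sum_{l\in\mathcal H}|\epsilon_{lb}|\,\frac{\kappa_l^2\|v_b\|^2}{2d},$$
and let $\nu$ be the corresponding measure in Lemma A.3. The set $\mathcal H$ is $\mathcal F$-measurable. By Bayes' rule, the density of $(\theta_b)_{b\in I}$ given $\mathcal G$ is therefore proportional to that of $\nu$ on $\Omega^I$.

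*Step 2: the hypotheses of Lemma A.3.* The function $U$ is even, and $\|h\|\le4\sqrt L$. By Lemma A.2, (6) and (9),
$$\|\nabla^2U\|_{\rm op}\le B\tau^4+|\mathcal H|Bw+B/d\le B\tau^2\le\zeta^2 .$$

Let $e$ be $u_i$ placed in block $a$, and let $e'$ be $u_{i'}$ placed in block $a'$. Consider $z=te+t'e'$ with $|t|,|t'|\le1$. Inputs outside $\mathcal H$ have $|\rho_{li}|,|\rho_{li'}|\le\tau$, and $d^{-1/2}\le\tau$. So for $j\ge j_0$, (9) gives
$$|\partial_z^jU|\le BT\tau^j\le\tau^{j/2}\le\zeta^j .$$
For $2\le j\le j_0$, apply the Landau–Kolmogorov inequality
$$\|g^{(j)}\|_\infty\le C\big(\|g''\|_\infty+\|g^{(j_0)}\|_\infty\big)$$
to the restriction of $U$ to each line in direction $z$. It gives $|\partial_z^jU|\le B\tau^2\le\tau\le\zeta^j$. Polarization yields the required bounds on mixed derivatives.

Only labels in $\mathcal H\setminus\mathcal H_i$ contribute to $\langle e,h\rangle-s_{ai}$. Its absolute value is thus at most $\sqrt L\,\tau\le\zeta$, and the same holds for $e'$. Finally, $|\langle e,e'\rangle|\le2\tau^4\le\zeta^2$ whenever $(a,i)\ne(a',i')$.

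*Step 3: moments under $\nu$.* Regard $A_{ai}$ and $A_{a'i'}$ as functions of $(\theta_b)_{b\in I}$. For distinct pairs, (4), Lemma A.3(b) and (11) give
$$|\mathbb E_\nu A_{ai}A_{a'i'}|\le B\big(\sqrt\zeta\,V_{ai}+T^{-10}\big)\big(\sqrt\zeta\,V_{a'i'}+T^{-10}\big). \tag{12}$$
For equal pairs, Lemma A.3(a) and (10) give $\mathbb E_\nu A_{ai}^2\le B$.

*Step 4: return to the true conditional law.* By Lemma A.3(a), under $\nu$ each $\langle Z_l,v_b\rangle/\sqrt d$ has mean $O(\sqrt L)$, and $\mathbb E_\nu\|v_b\|\le2\|h\|+\sqrt{4d/3}$. The tail bound then shows that $\nu$ gives negligible mass to the complement of $\Omega^I$. The true conditional mass of that complement has negligible expectation.

The two laws agree when conditioned on $\Omega^I$. Moreover $|A_{ai}|\le C(T+\|\theta_a\|)^{\deg f}$ throughout $\mathcal E$. By Cauchy–Schwarz, the bounds of Step 3 therefore hold for $\mathbb E[A_{ai}A_{a'i'}\mid\mathcal G]$ on all of $\mathcal E$, up to a nonnegative error with negligible expectation.

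Take conditional expectations given $\mathcal F$ and sum over the at most $4T^4$ pairs. The right sides of (12) sum to at most $B\zeta V^2+1$. By Markov's inequality, the errors sum to at most $1$ outside an event of negligible probability. ∎

### A.5 Proof of Proposition A.1

The value $f(s^*_{ai})$ is the indicator that output $i$ has an anchor of class $a$. Anchors are clean and distinct, so $\sum_{a,i}f(s^*_{ai})\le\Xi$.

If $\mathcal H_i$ contains at most one input of class $a$, then (3) gives $f(s_{ai})\le f(s^*_{ai})-V_{ai}$. Otherwise, (10) and flatness give $f(s_{ai})\le f(s^*_{ai})+BV_{ai}$. Let $V'$ be the sum of $V_{ai}$ over pairs of the second kind. Under (8),
$$S\le\Xi-V+BV'+\Big|\sum_{a,i}A_{ai}\Big|. \tag{13}$$
We show that the penalty $V$ absorbs the last two terms, up to $B\sqrt{KN}$.

Write $V=\sum_lb_l\mathbf 1\{l\text{ is rare}\}$, where $b_l=\sum_{i:\,l\in\mathcal H_i}\pi(x_{li})$. Since $\pi(x)\le x^2$ for $|x|\le2r$, (6) gives $0\le b_l\le1$. The quantity $\Gamma=Kw\sum_lb_l$ is $\mathcal F$-measurable.

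Condition on $\mathcal F$ and on $\theta$ with all $\theta_a\in\Omega$. By (7) and the independence of the labels,
$$c\Gamma\le\mathbb EV\le B\Gamma,\qquad\mathrm{Var}\,V\le\mathbb EV,\qquad\mathbb EV'\le K(Bw)^2\cdot2\tau^{-2}\sum_lb_l\le B\tau^2\Gamma .$$
Also $V\le2T$ throughout $\mathcal E$. Hence $\mathbb E[V^2\mid\mathcal F]\le B(\Gamma^2+1)$ outside an event of negligible probability.

Apply Chebyshev's and Markov's inequalities together with Lemma A.4, absorbing powers of $\log T$ into $B$. Outside an event of probability $o(1)$,
$$V\ge c\Gamma/2-B,\qquad V'\le B\tau^2\Gamma,\qquad\Big|\sum_{a,i}A_{ai}\Big|\le B\sqrt{KN}+B\sqrt\zeta\,\Gamma. \tag{14}$$
Substitute these into (13). The coefficient of $\Gamma$ is $-c/2+B\tau^2+B\sqrt\zeta$, which is negative for large $T$. This proves part 1.

For part 2, (5) implies incoherence, $\mathcal H_i=\{i\}$ and $|x_{ii}-r|\le\tau^4$. Therefore $\Gamma\le1$ and $\sum_{a,i}f(s_{ai})=\Xi+O(1)$. The last bound in (14) completes the proof. ∎

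### A.6 Proof of Theorem 4.3

We may assume $\alpha\le1$ and $\varepsilon\le\alpha/4$. We may also assume $d\le T$. Indeed, a restoration map in dimension $d>T$ yields one in dimension $T$: append pure-noise coordinates to the inputs and delete them from the outputs. In both dimensions $M=1$.

Since outputs can be discarded, take $N=m+D$ with $D=\lceil T^\varepsilon G\rceil$. We have $M\le T/d$, so $G\le2T/\sqrt d$ and $N\le2T$ for large $T$. Considering $m\le D$ and $m>D$ separately gives $D^2/N\ge T^\varepsilon M/2$.

Choose
$$K=\min\Big\{\Big\lfloor\frac{k-1}2\Big\rfloor,\ \lfloor M\rfloor\Big\},\qquad w=\frac{T^{-\varepsilon/4}}{\sqrt{KM}} .$$
Since $k\ge3$, we have $\min(k,M)/4\le K\le M$. The definition of $M$ gives $M\min(k,M)\ge T/d$. Thus $Kw\le T^{-\varepsilon/4}$ and $Tw^2/d\le4T^{-\varepsilon/2}$, so (2) holds with $\gamma=\varepsilon/5$. Moreover,
$$\frac{(KwD)^2}{KN}=\frac{T^{-\varepsilon/2}}{M}\cdot\frac{D^2}{N}\ge\frac{T^{\varepsilon/2}}2 . \tag{15}$$

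The verifier, who knows $\theta$, accepts a list if it is incoherent and $S\ge Kw(m+D/2)$.

For $N$ genuine clean samples, $\Xi\sim\mathrm{Bin}(N,Kw)$. For the mixed input, $\Xi\sim\mathrm{Bin}(m,Kw)$. Both have variance at most $N$. By (15), the margin $KwD/2$ exceeds $B\sqrt{KN}$ by a power of $T$. Proposition A.1 now shows that the genuine list is accepted with probability $1-o(1)$, while the output of any restoration map is accepted with probability $o(1)$.

These probabilities are averaged over $\theta$. With probability $1-o(1)$, all $\|\theta_a\|\le2\sqrt d$, and then $P^\theta\in\mathcal P_{k,d}$. Hence for every restoration map there is a $P^\theta\in\mathcal P_{k,d}$ under which the two acceptance probabilities differ by $1-o(1)$. ∎

## Appendix B. Squared-Error Tasks: Proof of Proposition 4.5

We use the notation of Section 4.3 and set $J=\lceil5\log N/\log\log N\rceil$. For a scalar function $g\in L^2(P_1)$, write $\|g\|_P$ for its norm in that space. Hölder's inequality and (1) give $\|g\|_{4/3}\le C\|g\|_P$. Its Hermite components $g_j$ are therefore defined, and the dual form of hypercontractivity gives $\|g_j\|_2\le C3^{j/2}\|g\|_P$.

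Define
$$(\mathcal Tg)(y)=\sum_{j\le J}\sigma^jg_j(y/\sigma).$$
This linear map does not depend on $P$ and fixes constants. By (1) and hypercontractivity,
$$\mathbb E_{P_\sigma}(\mathcal Tg)^2\le C_0^J\|g\|_P^2$$
for some $C_0=C_0(R,\sigma)$. Since $\mathbb E_{P_\sigma}\mathcal Tg=\int g\sum_{j\le J}\ell_{P,j}\,\varphi$, we also have, for large $N$,
$$|\mathbb E_{P_\sigma}\mathcal Tg-\mathbb E_{P_1}g|\le\|g\|_{4/3}\sum_{j>J}\|\ell_{P,j}\|_4\le N^{-2}\|g\|_P .$$

Let $\overline{\mathcal T}g$ be the average of $\mathcal Tg$ over a block of $b=\lceil C_0^J\rceil$ noisy samples. The first bound, applied to $g-\mathbb E_{P_1}g$, gives $\mathrm{Var}(\overline{\mathcal T}g)\le\mathrm{Var}_{P_1}(g)$. Together with the second bound, this yields
$$\mathbb E(\overline{\mathcal T}g)^2\le(1+3N^{-2})\|g\|_P^2 .$$

We may assume that $F$ has a finite second moment under some $P$, since otherwise there is nothing to prove. By Jensen's inequality we may also average out any internal randomness of $F$. Take $n=Nb$ and $\widetilde F=\overline{\mathcal T}^{\otimes N}F$, using one block for each argument of $F$.

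Operator norms multiply under tensor products of Hilbert spaces, and $\widetilde F-t=\overline{\mathcal T}^{\otimes N}(F-t)$. The risk therefore grows by a factor of at most $(1+3N^{-2})^N\le1+4/N$. ∎
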